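# Equilibrium policies for a two-stage clearing system whose servers are paid per job

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-stage clearing system of Lu, Lewis and Pender, a controller sends each server, with her job, to a parallel station of rate $\mu_1$ or a single-server station of rate $\mu_2$. We ask what happens when the servers are paid per job and choose for themselves.

For two servers who observe the backlog, we solve the resulting constant-sum game for all rates and backlogs. With a large backlog and a sufficiently fast first stage, the servers queue whenever $\mu_2>\mu_1$, although the controller does not. As the backlog grows, the equilibrium holding cost is asymptotically at most twice the optimum. It can come arbitrarily close to twice the cost of having no single-server station at all.

For $N\ge2$ servers and a hidden geometric backlog, we study symmetric stationary equilibria in the limit of a long backlog and a fast first stage. We find the highest equilibrium throughput for every non-integer ratio $\mu_2/\mu_1>1$. If this ratio is below $N$, adding the faster station strictly lowers throughput in every such equilibrium. With an observed backlog, a non-integer ratio in $(1,N-1)$ and a sufficiently fast first stage, no pure symmetric Markov equilibrium stabilizes as the backlog grows.

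## 1 Introduction

We consider a backlog of jobs that each need two stages of service from one server. After the first stage, the server takes her job to one of two stations. Station 1 has room for everyone. Station 2 may be faster, but it serves one job at a time, and a server who queues there can do nothing else. Lu, Lewis and Pender [1] introduced this model for settings such as telehealth, where a provider either finishes a visit alone or waits with the patient for a physician. They study the decisions that minimize holding cost with two servers.

Revenue is left out of [1] because every policy completes the same jobs. An individual server's revenue is not fixed, however. If she is paid per job, each job taken by a colleague is a fee she loses. Since the servers are the ones who choose in the motivating applications, it is natural to ask what they choose when they compete for the backlog, and whether a faster Station 2 is still worth having.

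The answer reverses the main qualitative finding of [1]. For the controller, a fast first stage is a reason to avoid waiting at Station 2. For competing servers, it is a reason to wait. With two servers and a large backlog, installing a slightly faster Station 2 can nearly double the holding cost, and two is the exact worst-case factor.

The effect persists for any number $N$ of servers. With a long hidden backlog and a first stage of vanishing duration, Station 2 raises the throughput of a symmetric stationary equilibrium only if it is faster than all $N$ servers working at Station 1 together.

Section 2 discusses earlier work. Section 3 defines the game and states the results, Section 4 gives numerical examples, and Section 5 concludes. All proofs are in Appendix A.

## 2 Literature review

The closest work is [1], whose Theorem 3.1 describes the controller's decision when Station 2 is busy and the backlog is large. If $\mu_2\le2\mu_1$, the controller does not wait. If $\mu_2>2\mu_1$, it waits when the first stage is slow enough and does not when the first stage is fast enough. Strategic servers are not considered there, and we know of no earlier analysis of the game below.

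Excessive joining of an observable queue goes back to Naor [2]; see [3] for a survey. Customers who return to a common server are studied in [4, 5]. Courcoubetis and Dimakis [6] consider a closed system with a continuum of players who maximize reward per unit time, and obtain a price of anarchy of two for identical players. Under that objective no player accepts less than an uncongested option pays, so Station 2 could not push throughput below what Station 1 provides alone. Our servers are finite in number and maximize shares of a fixed total, which removes this protection.

Servers compete through their speeds in [7], and through how many jobs they pull from a shared pool in [8]. Braess's paradox, in which added capacity harms selfish users, is shown for open queueing networks in [9, 10]. Players concerned with relative payoffs are known to spend more on a contest than its prize is worth [11, 12]. Theorem 3.3 is a dynamic counterpart, in which the concern for relative payoff comes from the finite backlog.

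Zinkevich, Greenwald and Littman [13] show that value iteration can cycle in turn-taking games that have no pure stationary equilibrium. The same mechanism underlies Theorem 3.4. Our existence arguments use Kakutani's theorem in the manner of Fink [14].

## 3 Model description and main results

There are $N\ge2$ identical servers; the model of [1] has $N=2$. The first stage takes place at Station 0. Service times at Stations 0, 1 and 2 are independent and exponential with rates $\mu_0,\mu_1,\mu_2>0$. Stations 0 and 1 serve all their jobs in parallel, while Station 2 serves one at a time in order of arrival. There is no preemption or reneging.

The state $(i,j,k,\ell)$ records the number $i$ of waiting jobs and the numbers $j,k,\ell$ of servers at Stations 0, 1 and 2. A server who finishes at Station 0 sees where the others are and chooses Station 1 or Station 2. As in [1], we label this decision by the state just before the completion.

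A server who finishes the second stage immediately *claims* a waiting job, if there is one. Each server maximizes her expected number of claims. We consider two versions of the game.

- **Observed backlog.** The servers know $i$. An equilibrium is a subgame perfect equilibrium. It is *symmetric Markov* if all servers use one rule that depends only on $(i,j,k,\ell)$. Backward induction produces a pure equilibrium of this kind. Decisions at $i=0$ do not affect pay and may be arbitrary.
- **Hidden backlog.** The servers know only whether jobs remain. After each claim, jobs remain with probability $\delta<1$, independently of the past. An equilibrium is a *symmetric stationary* one: a common, possibly randomized, rule depending on $(j,k,\ell)$ from which no server can profitably deviate in any state.

The *throughput* of a stationary rule is its long-run completion rate when jobs never run out. It is well defined because $(j,k,\ell)=(N,0,0)$ is reachable from every state.

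### 3.1 Main results

Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Define
$$\alpha_n=\frac{\mu_0}{\mu_0+\mu_n},\quad \theta_n=\frac{\mu_n}{\mu_1+\mu_2}\quad(n=1,2),\qquad A=\theta_2\alpha_1,\qquad \lambda=A+\theta_1\alpha_2,$$
$$\Gamma=2\mu_0(\mu_2-\mu_1)-(2\mu_1-\mu_2)(\mu_1+\mu_2),\qquad \kappa=\frac{\mu_0\Gamma}{(\mu_0+\mu_1)(\mu_0+\mu_2)(\mu_1+\mu_2)}.$$
Let $\Delta_1=-2\theta_1$, $\Delta_2=2\theta_2A-2\theta_1(1+\theta_1)\alpha_2$, and
$$\Delta_{i+2}=\kappa-\lambda\Delta_{i+1}^-+(A-\alpha_2)\Delta_{i+1}^++A\alpha_2\Delta_i^+,\qquad i\ge1.\tag{3.1}$$

**Theorem 3.1.** *Let $N=2$ and let the backlog be observed. Every equilibrium has the following properties for $i\ge1$.*

1. *If $\mu_1\ne\mu_2$, the faster station is chosen in states $(i,1,1,0)$ and $(i,2,0,0)$.*
2. *If $\mu_2\le\mu_1$, Station 1 is chosen in state $(i,1,0,1)$.*
3. *If $\mu_2>\mu_1$, the choice in state $(i,1,0,1)$ is Station 2 when $\Delta_i>0$ and Station 1 when $\Delta_i<0$. For all large $i$, it is Station 2 if $\Gamma>0$ and Station 1 if $\Gamma<0$.*
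4. *If $\Gamma=0$, the choice need not stabilize. For $(\mu_0,\mu_1,\mu_2)=(2,3,5)$, Station 2 is chosen in state $(i,1,0,1)$ exactly when $i$ is even.*

Table 3.1 compares this with the controller's policy, using
$$\hat\mu_0=\frac{(2\mu_1-\mu_2)(\mu_1+\mu_2)}{2(\mu_2-\mu_1)}.$$

**Table 3.1.** Station chosen in state $(i,1,0,1)$ for large $i$.

| Rates | Controller [1] | Competing servers |
|---|---|---|
| $\mu_2\le\mu_1$ | 1 | 1 |
| $\mu_1<\mu_2\le2\mu_1$ | 1 | 1 if $\mu_0<\hat\mu_0$; 2 if $\mu_0>\hat\mu_0$ |
| $\mu_2>2\mu_1$ | 2 for small $\mu_0$; 1 for large $\mu_0$ | 2 |

To see why $\mu_0$ acts in opposite directions, suppose the first stage is nearly instantaneous and nobody waits. The occupant of Station 2 then retakes it after almost every job. This suits the controller, but it leaves the other server at the slower station for a long time. By waiting once, she takes the fast station over. Her colleague reasons in the same way, so both end up queueing.

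Now charge holding costs $h_0>0$ and $h_1,h_2\ge0$ per job and unit time at the three stations, with waiting jobs counted at Station 0. Starting from $(i,2,0,0)$, let $v^e(i)$ be the expected cost of an equilibrium, $v^*(i)$ the optimal cost, and $v^1(i)$ the cost when Station 2 is removed.

**Theorem 3.2.** *Let $N=2$ and let the backlog be observed.*

1. *For all rates, $\limsup_{i\to\infty}v^e(i)/v^*(i)\le2$.*
2. *If $\Gamma>0$, then*
$$\lim_{i\to\infty}\frac{v^e(i)}{v^1(i)}=\frac{1/\mu_0+(1+\alpha_2)/\mu_2}{1/\mu_0+1/\mu_1}.$$
*The supremum of this limit over such rates is $2$. In particular, the constant in Statement 1 is sharp.*

For general $N$, write $\mu=\mu_2/\mu_1$, $L=\lfloor\mu\rfloor$ and $f=\mu-L$.

**Theorem 3.3.** *Fix $N\ge2$ and $\mu_2>\mu_1$, and let the backlog be hidden. Equilibria exist, and the following hold as $\mu_0\to\infty$ and $\delta\to1$, at any relative speed.*

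1. *If $\mu>N-1$, the throughput tends to $\mu_2$, uniformly over equilibria.*
2. *If $\mu<N-1$ is not an integer, the supremum of the equilibrium throughputs tends to*
$$\mu_1\left(N-\frac{f(1-f)}{N-L-1+f}\right).\tag{3.2}$$
3. *If $\mu\le N-1$ is an integer, the limit superior of this supremum is at most $N\mu_1$.*

In the same limit, the system without Station 2 has throughput $N\mu_1$. Hence Station 2 strictly slows every equilibrium for each non-integer $\mu\in(1,N)$.

A controller who uses Station 2 exactly when it is idle attains the largest possible limit, $\mu_2+(N-1)\mu_1$, by Lemma A.4. For every $N$, the ratio of this to the best equilibrium's limit tends to two as $\mu\downarrow N-1$.

With two servers and an observed backlog, perpetual switching between strictly preferred actions requires $\Gamma=0$. With three or more servers, perpetual switching is unavoidable over a whole range of rates.

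**Theorem 3.4.** *Let $N\ge3$, let $\mu\in(1,N-1)$ be a non-integer, and let the backlog be observed. There are $\mu_0'$ and $K$, depending only on $N,\mu_1,\mu_2$, such that the following holds for $\mu_0>\mu_0'$. In every pure symmetric Markov equilibrium, the vector of actions in the states*
$$(i,1,N-1-\ell,\ell),\qquad 0\le\ell\le N-1,$$
*is not constant over any $K$ consecutive values of $i$.*

The difficulty for $N\ge3$ is that one server's decision redistributes pay among the others, so minimax arguments no longer apply. We first show that, when the first stage is fast, no server's expected advantage over the average exceeds a constant independent of $\mu_0$ and the backlog. This allows us to pass to a limiting game in which the queue at Station 2 is a birth–death process. There, indifference and detailed balance express the lost throughput as a second moment; see (A.9).

## 4 Numerical study

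Table 4.1 takes $N=2$ and, as in [1], $\mu_1=10$. It lists the throughput of the rule to which the equilibrium stabilizes. For comparison, it includes the system without Station 2 and the rule that uses Station 2 only when it is idle (Policies 1 and 5 of [1]). Each entry comes from the balance equations of a chain with at most four states.

**Table 4.1.** Throughput with two servers.

| $\mu_2$ | $\mu_0$ | $\Gamma$ | No Station 2 | Station 2 only if idle | Equilibrium |
|---|---|---|---|---|---|
| 12 | 40 | −16 | 16.00 | 17.29 | 17.29 |
| 12 | 50 | 24 | 16.67 | 18.05 | 11.73 |
| 15 | 10 | −25 | 10.00 | 11.33 | 11.33 |
| 15 | 40 | 275 | 16.00 | 19.08 | 14.27 |
| 25 | 40 | 1375 | 16.00 | 24.03 | 22.32 |

In the first two rows, a 25% faster first stage lowers equilibrium throughput by 32%. The first and fourth rows show that speeding up Station 2 can also do harm.

For $N=4$ and $\mu=1.5,\ 2.5,\ 3.1$, Theorem 3.3 gives best limiting throughputs of $3.90,\ 3.83,\ 3.10$ in units of $\mu_1$. The controller attains $4.5,\ 5.5,\ 6.1$, and the system without Station 2 attains $4$.

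## 5 Conclusions

Paying servers per job turns the clearing system of [1] into a contest for shares. When the first stage is fast, the contest can cost more than a faster station saves. Two questions are not settled here.

1. **Uniqueness.** Statement 2 of Theorem 3.3 identifies the best equilibrium throughput. We do not prove that all equilibria have the same limit.
2. **Observed backlogs with $N\ge3$.** Theorem 3.4 shows that the decisions keep changing. It does not determine their pattern or cost, and its constants are not explicit.

## A Appendix

### A.1 Preliminaries for Theorem 3.1

The two servers' claims add up to $i$. Each therefore maximizes her *lead*, the expected number of her claims minus her colleague's. This is a finite zero-sum game of perfect information. Every position has a value, and every action in an equilibrium is optimal with respect to these values.

Let $V_i(s,t)$ be the value for a server at place $s$ whose colleague is at place $t$. The places are $0$, $1$, $2$ and $w$, where $w$ means waiting at Station 2. By symmetry $V_i(s,t)=-V_i(t,s)$, so $V_i(0,0)=V_i(1,1)=0$. Put
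$$y_i=V_i(2,1),\quad z_i=V_i(2,w),\quad P_i=1-V_i(1,0),\quad Q_i=1-V_i(2,0).$$

**Lemma A.1.** *We have $P_0=Q_0=1$ and, for $i\ge1$,*
$$\begin{aligned}y_i&=\theta_2P_{i-1}-\theta_1Q_{i-1},& z_i&=Q_{i-1},\\ P_i&=\alpha_1(1+y_i^+),& Q_i&=\alpha_2(1-\min\{y_i,z_i\}).\end{aligned}\tag{A.1}$$
*The gain from choosing Station 2 over Station 1 is $y_i$ in state $(i,1,1,0)$, $P_i-Q_i$ in state $(i,2,0,0)$, and $y_i-z_i$ in state $(i,1,0,1)$.*

*Proof.* The gains follow from the definitions and antisymmetry. Conditioning on the next completion gives
$$y_i=\theta_2\big(1+V_{i-1}(0,1)\big)+\theta_1\big(-1+V_{i-1}(2,0)\big),\qquad z_i=1+V_{i-1}(0,2),$$
$$V_i(1,0)=(1-\alpha_1)-\alpha_1y_i^+,\qquad V_i(2,0)=(1-\alpha_2)+\alpha_2\min\{y_i,z_i\}.$$
These rearrange to (A.1). ∎

### A.2 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Induction in (A.1) gives the following for all $i\ge1$.

- **Case 1:** $\mu_2<\mu_1$. From $0<P_{i-1}\le Q_{i-1}$ we get $y_i<0<z_i$, and hence $P_i=\alpha_1<\alpha_2<Q_i$.
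- **Case 2:** $\mu_2=\mu_1$. From $P_{i-1}=Q_{i-1}>0$ we get $y_i=0<z_i$ and $P_i=Q_i>0$.
- **Case 3:** $\mu_2>\mu_1$. From $0<Q_{i-1}\le P_{i-1}$ we get $y_i,z_i>0$. Their minimum is below one, since $y_1<1$ and $z_i=Q_{i-1}<1$ for $i\ge2$. Hence $0<Q_i<\alpha_2<\alpha_1<P_i$.

This proves Statements 1 and 2.

In Case 3, put $\Delta_i=y_i-z_i$; we check that this is the sequence of Section 3.1. Its first two terms follow directly from (A.1). Let $b=\theta_1\alpha_2$. Since $\min\{y_i,z_i\}=y_i-\Delta_i^+$, we have for $i\ge1$
$$y_{i+1}=A-b+\lambda y_i-b\Delta_i^+,$$
$$\Delta_{i+1}=A-b-\alpha_2+(\lambda+\alpha_2)y_i-(b+\alpha_2)\Delta_i^+.$$
Form $\Delta_{i+2}-\lambda\Delta_{i+1}$ from the second equation and substitute the first. The result is (3.1), with constant term $A(1+2\alpha_2)-(1+\theta_1)\alpha_2=\kappa$.

The map $(P_{i-1},Q_{i-1})\mapsto(P_i,Q_i)$ contracts the maximum norm by the factor $\max\{\alpha_1,\alpha_2\}<1$. So $\Delta_i$ has a limit $\Delta$, and (3.1) gives
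$$(1-A)(1+\alpha_2)\Delta^+-(1-\lambda)\Delta^-=\kappa.$$
Since $A,\lambda<1$, the limit has the sign of $\Gamma$. This proves Statement 3.

For the rates $(2,3,5)$ we have $\kappa=0$, $A=1/4$, $\alpha_2=2/7$, $\lambda=5/14$, $\Delta_1=-3/4$ and $\Delta_2=1/56$. If $\Delta_{2n-1}<0<\Delta_{2n}$, then (3.1) gives
$$\Delta_{2n+1}=-\tfrac1{28}\Delta_{2n}<0,\qquad \Delta_{2n+2}=\tfrac{23}{392}\Delta_{2n}>0.$$
Statement 4 follows by induction. ∎

*Proof of Theorem 3.2.* Let $C_n$ be the time of the $n$th claim, with $C_0=0$. Once a job has started, its expected remaining cost is bounded by a constant. Every policy therefore has cost
$$h_0\sum_{n=1}^i\mathbb E C_n+O(i).$$
Put $\bar\mu=\max\{\mu_1,\mu_2\}$ and $\tau=1/\mu_0+1/\bar\mu$.

By time $C_n$, each stage has been completed at least $n$ times. The expected number of completions equals the expected integral of the completion rate. So the expected server time spent in the two stages is at least $n/\mu_0$ and $n/\bar\mu$, respectively. Hence $2\mathbb EC_n\ge n\tau$ under every policy.

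In equilibrium, some server starts the first stage at time $C_{n-1}$. Suppose no claim occurs before she finishes it. By Theorem 3.1, some job is in second-stage service at rate $\bar\mu$ just after her decision. Thus $\mathbb E[C_n-C_{n-1}]\le\tau$, which proves Statement 1.

If $\Gamma>0$, then $\mu_2>\mu_1$, and Station 2 is always chosen while the backlog exceeds a fixed number. Under that rule, $\ell$ is a birth–death chain on $\{0,1,2\}$ with stationary weights $1$, $2\mu_0/\mu_2$ and $2\mu_0^2/\mu_2^2$. Its throughput is $2/\tau_2$, where $\tau_2=1/\mu_0+(1+\alpha_2)/\mu_2$. Its $n$th completion time thus has mean $(1+o(1))n\tau_2/2$.

The boundedly many remaining claims contribute $O(i)$ to the cost, so $v^e(i)\sim h_0\tau_2i^2/4$. In the same way, $v^1(i)\sim h_0(1/\mu_0+1/\mu_1)i^2/4$. This gives the stated limit, which is at most $2$ by Statement 1 and $v^*\le v^1$.

For fixed $\mu_2>\mu_1$ and $\mu_0\to\infty$, eventually $\Gamma>0$, and the limit tends to $2\mu_1/\mu_2$. Letting $\mu_2\downarrow\mu_1$ completes the proof. ∎

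### A.3 Preliminaries for Theorems 3.3 and 3.4

Scale time so that $\mu_1=1$ and $\mu_2=\mu>1$. A *situation* consists of a configuration $(j,k,\ell)$ and the place of one tagged server, including her rank if she is at Station 2.

Under a symmetric Markov rule, her *advantage* $\phi^i(s)$ in situation $s$ with backlog $i$ is her expected number of future claims minus $1/N$ times the expected total. Let $s'$ be the situation just after the next claim, and let $\chi$ indicate that this claim is hers. Then
$$\phi^i(s)=\mathbb E_s\big[\chi-1/N+\delta\,\phi^{i-1}(s')\big].\tag{A.2}$$
This notation covers both versions of the game. With an observed backlog, $\delta=1$, $\phi^0=0$ and $|\phi^i|\le i$. With a hidden backlog, nothing depends on $i$, and $|\phi^i|\le1/(1-\delta)$. In every configuration, **the $N$ advantages sum to zero**.

Call a situation *settled* if $j=0$. For $0\le m\le N-1$, define:

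- $B^i_m$, the settled advantage of a server at Station 1 when $\ell=m$;
- $J^i_m$, the settled advantage of the last server at Station 2 when $\ell=m+1$;
- $p^i_m$, the probability of choosing Station 2 in state $(i,1,N-1-m,m)$.

A server deciding in that state is said to *see* $m$. She compares $J^i_m$ with $B^i_m$, so in equilibrium
$$p^i_m>0\ \Rightarrow\ J^i_m\ge B^i_m,\qquad\quad p^i_m<1\ \Rightarrow\ J^i_m\le B^i_m.\tag{A.3}$$

The claim rate in the settled configuration with $\ell=m$ is $d_m=\mu\mathbf 1_{\{m>0\}}+N-m$. For $p\in[0,1]^N$, let $M_p$ be the transition matrix on settled situations with the following step. A claimant is drawn in proportion to her completion rate and removed. If she then sees $m$, she joins Station 2 with probability $p_m$ and otherwise goes to Station 1. Let $c(s)$ be the probability that the tagged server is the claimant, minus $1/N$.

The matrix $M_p$ describes an instantaneous first stage, and we now bound the error of this approximation. Let $S_i$ be the maximum of $|\phi^{i'}(s)|$ over $i'\le i$ and settled $s$. Let $U_i$ be the same maximum over all situations.

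From any situation, a claim occurs before $j$ reaches zero with probability at most $\varepsilon=N(\mu+N)/\mu_0$. Thus $U_i\le S_i+\varepsilon(1+U_i)$, and $1+U_i\le2(1+S_i)$ when $\varepsilon\le1/2$. When $s$ is settled, the situation $s'$ in (A.2) has $j=1$. Replacing its advantage by the average over the claimant's two choices makes an error of at most $\varepsilon(1+2U_i)$. Hence, in the maximum norm over settled situations,
$$\big\|\phi^i-c-\delta M_{p^{i-1}}\phi^{i-1}\big\|\le4\varepsilon(1+S_i).\tag{A.4}$$
From now on, advantages are restricted to settled situations.

**Lemma A.2.** *There are $C$ and $\mu_0'$, depending only on $N$ and $\mu$, such that $\|\phi^i\|\le C$ for all $i$ in every symmetric Markov equilibrium with $\mu_0>\mu_0'$. This holds in both versions of the game.*

*Proof.* Suppose not. By the zero-sum property, there is a sequence of equilibria with $\mu_0\to\infty$, and indices $I$, such that
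$$T:=-\min_s\phi^I(s)=-\min_{i\le I}\min_s\phi^i(s)\to\infty,\qquad S_I\le(N-1)T.$$
With an observed backlog, $I\ge T$. With a hidden backlog, $\delta\to1$ and we may take $I\to\infty$.

Pass to a subsequence along which $\phi^{I-t}/T$ and $p^{I-t}$ converge for every $t\ge0$. In this proof, denote the limits by $\psi^t$ and $p^t$, and the entries of $\psi^t$ by $B^t_m$ and $J^t_m$. They satisfy (A.3) and the zero-sum property. By (A.4) and the choice of $T$,
$$\psi^t=M_{p^{t+1}}\psi^{t+1},\qquad \psi^t\ge-1,\qquad \min_s\psi^0(s)=-1.$$

Call $s$ *poor at time $t$* if $\psi^t(s)=-1$. Any situation reachable in one step from a poor one is poor at the next time. Moreover, if the tagged server is the claimant in such a step and sees $m$, then $B^{t+1}_m=J^{t+1}_m=-1$, because she takes the better option.

She becomes the claimant within $N$ steps with positive probability, so $B^t_m=-1$ for some $t$ and $m$. Let $a$ be the least such $m$, and let $B^{t_0}_a=-1$. The zero-sum property gives $B^t_0=0$, so $a\ge1$. A server at Station 1 can always be the next claimant. Therefore
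$$B^t_a=J^t_a=-1\quad\text{for all }t>t_0.$$

We claim that $p^t_a=1$ for all $t\ge t_0+2$. Otherwise, start at time $t-1$ with the tagged server last of $a+1$, and let the first server finish and move to Station 1. This gives $J^t_{a-1}=-1$. There are two cases.

- If $p^t_{a-1}>0$, then (A.3) gives $B^t_{a-1}=-1$.
- If $p^t_{a-1}=0$, start instead with the tagged server at Station 1 and $\ell=a$. A completion at Station 2 again gives $B^t_{a-1}=-1$.

Both contradict the minimality of $a$, which proves the claim.

So from time $t_0+2$ on, every server who sees $a$ joins. Successive completions at Station 2 then move the tagged server from the last rank through all the others while $\ell=a+1$. Hence all these ranks are poor at every time $t\ge t_0+a+1$. If $a+1<N$, then also $B^t_{a+1}=-1$, since another server from Station 1 may join a queue of length $a$. All $N$ advantages in one configuration now equal $-1$, contradicting the zero-sum property. ∎

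Call $(\phi,p)$ a *limit solution* if $\phi=c+M_p\phi$ and the zero-sum property holds. Call it a *limit equilibrium* if (A.3) also holds. Write
$$q_m=1-p_m,\qquad g_m=J_m-B_m,\qquad \beta_m=B_{m+1}-B_m,\qquad x_m=N-d_m,$$
with $\beta_{-1}=\beta_{N-1}=0$. Thus $x_0=0$ and $x_m=m-\mu$ for $m\ge1$. Multiplying the equation for $B_m$ by $d_m$ gives
$$\mu q_{m-1}\beta_{m-1}=p_m\big[g_m+(N-m-1)\beta_m\big]+\frac{x_m}{N},\qquad 0\le m\le N-1.\tag{A.5}$$

**Lemma A.3.** *Every limit equilibrium has $p_0=1$. If $\mu<N-1$ is not an integer, it also has $0<p_L<1$.*

*Proof.* By (A.3), $p_mg_m=g_m^+\ge0$. Downward induction in (A.5) gives $q_{m-1}\beta_{m-1}>0$ for $\mu<m\le N-1$. Hence $q_m>0$ and $\beta_m>0$ for $L\le m\le N-2$.

Next, let $e_m=g_m+(N-m-1)\beta_m$. The zero-sum property gives $B_0=0$ and $J_0+(N-1)B_1=0$, so $e_0=0$. Suppose $1\le m\le N-1$, $m<\mu$ and $e_{m-1}\ge0$. If $q_{m-1}>0$, then $g_{m-1}\le0$, and so $\beta_{m-1}\ge0$. The left side of (A.5) is therefore nonnegative. Since $x_m<0$, we get $p_me_m>0$. By induction, $p_m>0$ and $e_m>0$ for all such $m$.

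These two inductions prove the assertion about $p_L$. Together they also give
$$g_m^++(N-m-1)\beta_m\ge0,\qquad 0\le m\le N-1.\tag{A.6}$$

Let $H_m$ be the advantage of the first server at Station 2 when $\ell=m$. Set $p_N=0$ and $\nu_m=(N-m)p_m$. For $1\le m\le N$, her equation is
$$(\mu+\nu_m)H_m=\mu-\frac{d_m}{N}+\mu\big(B_{m-1}+g_{m-1}^+\big)+\nu_mH_{m+1},$$
where the last term is absent for $m=N$. With $Y_m=H_m-B_{m-1}$, this becomes
$$(\mu+\nu_m)Y_m=\Big(\mu-\frac{d_m}{N}\Big)+\big[\mu g_{m-1}^++\nu_m\beta_{m-1}\big]+\nu_mY_{m+1}.$$
The first term is positive, since $d_m\le\mu+N-1<N\mu$. The bracket is at least $p_m[g_{m-1}^++(N-m)\beta_{m-1}]$, which is nonnegative by (A.6). Downward induction gives $Y_m>0$ for all $m$. In particular $g_0=Y_1>0$, so $p_0=1$. ∎

**Lemma A.4.** *Take a sequence of stationary rules with $\mu_0\to\infty$, along which $(p_m)$ tends to $p$ and the stationary law of $(j,k,\ell)$ converges. The limit law is concentrated on $j=0$. Its masses $\pi_m$ at $\ell=m$ satisfy*
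$$F_m:=\pi_m(N-m)p_m=\pi_{m+1}\mu q_m,\qquad 0\le m\le N-1,\tag{A.7}$$
*and the throughput tends to $N-\sum_m\pi_mx_m$. If $(\phi,p)$ is a limit solution, then*
$$\sum_m(N-m)\pi_mx_m=-N\sum_mF_mg_m.\tag{A.8}$$

*Proof.* Equating the stationary flows between $\{j<n\}$ and $\{j\ge n\}$ gives
$$n\mu_0\mathbb P(j=n)\le(\mu+N)\mathbb P(j=n-1).$$
So $\mathbb P(j\ge1)\to0$, and $\mu_0\mathbb P(j=n)\to0$ for $n\ge2$. The throughput therefore tends to $\sum_m\pi_md_m$.

The balance equation at $(1,N-1-m,m)$ now yields
$$\mu_0\mathbb P(j=1,\ell=m)\to\pi_m(N-m)+\pi_{m+1}\mu.$$
Equating the flows between $\{\ell\le m\}$ and $\{\ell>m\}$ gives $p_m[\pi_m(N-m)+\pi_{m+1}\mu]=\pi_{m+1}\mu$, which is (A.7).

Finally, multiply (A.5) by $(N-m)\pi_m$ and sum over $m$. By (A.7), the terms in $\beta$ add up to $\sum_m(N-m-1)F_m\beta_m$ on both sides. Cancelling them leaves (A.8). ∎

### A.4 Proof of Theorem 3.3

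We begin with existence. Let $\Sigma$ be a set of stationary rules obtained by confining the joining probability in each decision state to a nonempty closed interval. Map $\sigma\in\Sigma$ to the set of rules in $\Sigma$ that maximize the deciding server's advantage in every decision state, given that all later decisions follow $\sigma$.

Since $\delta<1$, advantages are continuous in $\sigma$. This correspondence on the compact convex set $\Sigma$ thus has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point.

If the fixed point's choices remain optimal without the interval constraints, its values solve each server's discounted optimality equations, so it is an equilibrium. Taking every interval to be $[0,1]$ proves existence. The rest of the theorem follows from the next two propositions.

**Proposition A.5.** *Statements 1 and 3 hold. In the setting of Statement 2, the limit superior of the equilibrium throughputs is at most (3.2).*

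*Proof.* Take any sequence of equilibria with $\mu_0\to\infty$ and $\delta\to1$. By Lemma A.2 and (A.4), it has a subsequence converging to a limit equilibrium $(\phi,p)$, with stationary laws converging to some $\pi$.

Lemma A.3 and (A.7) give $\pi_0=0$. If $F_m>0$, then $0<p_m<1$, so $g_m=0$. Hence (A.8) reads
$$\sum_m(N-m)\pi_mx_m=0.$$
If $\mu>N-1$, then $x_m<0$ for $1\le m\le N-1$. This forces $\pi_N=1$, so the throughput tends to $\mu$. Statement 1 follows.

Otherwise, substitute $N-m=N-\mu-x_m$ for $m\ge1$ to obtain
$$(N-\mu)\sum_m\pi_mx_m=\sum_m\pi_mx_m^2.\tag{A.9}$$
The lost throughput $\sum_m\pi_mx_m$ is thus nonnegative, which proves Statement 3.

For each integer $m\ge1$,
$$x_m^2+(2f-1)x_m-f(1-f)=(m-L)(m-L-1)\ge0.$$
Averaging under $\pi$ and using (A.9) gives
$$\sum_m\pi_mx_m\ge\frac{f(1-f)}{N-L-1+f}.\tag{A.10}$$
This is the required bound. Equality holds if $\pi$ is supported on $\{L,L+1\}$. ∎

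**Proposition A.6.** *In the setting of Statement 2, there are equilibria whose throughput tends to (3.2).*

*Proof.* Here $1\le L\le N-2$. Choose $\gamma\in(0,1/2)$ so that
$$G(u)=\frac fu-\frac{(1-f)(N-L-1)}{\mu(1-u)}$$
is positive at $\gamma$ and negative at $1-\gamma$. Define $\Sigma$ by
$$p_m=1\ \ (m<L),\qquad p_L\in[\gamma,1-\gamma],\qquad p_m=0\ \ (m>L),$$
with no constraint in decision states with $j\ge2$.

Take any sequence of fixed points with $\mu_0\to\infty$ and $\delta\to1$. It suffices to find a subsequence whose members are eventually equilibria and whose throughput tends to (3.2). We may assume that the vectors $p$ and the stationary laws converge.

**Step 1: a limit solution.** Under $M_p$, the queue length can reach $\{L,L+1\}$ from anywhere and move in both directions between these values. A tagged server at Station 1 can join a queue of length $L$. One at Station 2 can rotate through a queue of length $L+1$. So the situation "last of $L+1$" is reachable from every situation, and every solution of $\psi=M_p\psi$ is constant.

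If the advantages were unbounded, normalizing them in (A.4) would give such a solution with norm one and the zero-sum property. This is impossible. A subsequence therefore converges to a limit solution $(\phi,p)$.

**Step 2: $g_L=0$.** By (A.7), $\pi$ is supported on $\{L,L+1\}$, $F_L>0$, and all other $F_m$ vanish. Dividing (A.8) by $F_L$ gives $Ng_L=G(p_L)$.

If $g_L>0$, the fixed points eventually have $p_L=1-\gamma$, which contradicts $G(1-\gamma)<0$. The case $g_L<0$ is excluded in the same way. Hence $g_L=0$ and $p_L\in(\gamma,1-\gamma)$. The fixed points are then eventually interior in this coordinate, so a server who sees $L$ is exactly indifferent.

Moreover, (A.9) holds, and (A.10) holds with equality. The throughput therefore tends to (3.2).

**Step 3: $g_m<0$ for $m>L$.** For these $m$, (A.5) gives $B_m>B_{m-1}$. The equation for the last server in the queue gives $J_m=J_{m-1}-d_{m+1}/(N\mu)$. Thus $g_m<g_{m-1}$, and the claim follows from $g_L=0$.

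**Step 4: $J_0>J_1>\dots>J_L$.** Run $M_p$ in continuous time, with claims at rate $d_{\ell(t)}$. Start just after the tagged server has seen $m\le L$ and joined. The queue length stays in $\{1,\dots,L+1\}$, so the Station 2 completion times $t_1<t_2<\cdots$ form a Poisson process of rate $\mu$.

She makes her next claim at $t_{m+1}$ and then sees $Z=\ell(t_{m+1}-)-1\le L$. Her continuation advantage is $J_Z$, because either $p_Z=1$ or $g_Z=0$. Hence $J=w+RJ$ on $\{0,\dots,L\}$, where
$$w_m=1-\frac1N\,\mathbb E\int_0^{t_{m+1}}d_{\ell(t)}\,dt$$
and $R(m,\cdot)$ is the law of $Z$.

The upward rate $(N-\ell)p_\ell$ is nonincreasing in $\ell$. The probability $q_{\ell-1}$ that a completion shortens the queue is nondecreasing. So for $m<L$, copies $\ell$ and $\ell'$ started at $m+1$ and $m+2$ can be coupled, with common completion times, so that $\ell\le\ell'\le\ell+1$. Since $d_{\ell'}\ge d_\ell-1$ and $d_{\ell'}\ge\mu$,
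$$N(w_m-w_{m+1})\ge1-\frac{m+1}{\mu}>0.$$

Also $\ell'(t_1)\ge m+1$. Restarting the upper copy at $t_1$ and using monotonicity in the initial state shows that $R(m+1,\cdot)$ stochastically dominates $R(m,\cdot)$. So every $R^nw$ is nonincreasing.

Finally, $R(m,L)>0$ for all $m$, so $R^nJ$ tends to a constant vector. The identity $J=\sum_{r<n}R^rw+R^nJ$ now gives $J_m-J_{m+1}\ge w_m-w_{m+1}>0$.

**Step 5: $g_m>0$ for $m<L$.** Argue downward from $g_L=0$. If $g_{m+1}\ge0$, then
$$g_m-\beta_m=J_m-B_{m+1}\ge J_m-J_{m+1}>0.$$
Together with (A.5), this gives
$$(N-m)g_m>g_m+(N-m-1)\beta_m=-x_m/N\ge0.$$

The strict inequalities of Steps 3 and 5 eventually hold along the subsequence. All constrained choices are then optimal without the constraints, so the fixed points are equilibria. ∎

### A.5 Proof of Theorem 3.4

Suppose the theorem fails. Then there are pure symmetric Markov equilibria with $\mu_0\to\infty$ in which $p^i$ is constant for $I\le i<I+K$, with $K\to\infty$. Along a subsequence, this constant is one fixed $p\in\{0,1\}^N$.

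The average $\bar\phi=K^{-1}\sum_{i=I}^{I+K-1}\phi^i$ has the zero-sum property and satisfies (A.3) with this $p$. It is bounded by Lemma A.2. Summing (A.4) over $I<i\le I+K$ gives
$$\|\bar\phi-c-M_p\bar\phi\|\le\frac{2C}{K}+4\varepsilon(1+C)\to0.$$
Any limit point is therefore a limit equilibrium with $p_L\in\{0,1\}$. This contradicts Lemma A.3. ∎
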